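\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{\LARGE \bf
On the Error of Planning Over a Learned Structured Model:\\ A Short Proof and a Correction
}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Shen, Kuwaranancharoen, Ayoub, Mercati and Sundaram stated a high-probability bound on the error in the optimal Q function when the transition matrix is rebuilt from estimated structural parameters. We show by a two-state example that the bound is false in its stated generality. Its proof treats the rebuilt matrix as a matrix of empirical frequencies. Under a weak form of that missing hypothesis, which covers entry-wise estimation and their queuing model, we give a short proof of a stronger bound in which two of the four terms disappear. Under the original hypotheses alone, the same argument gives a corrected bound that is optimal up to an absolute constant. The argument traps the estimated Q function between two quadratic functions of the true one, and its only external ingredient is the scalar Bernstein inequality.
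\end{abstract}

\section{INTRODUCTION}

In many control problems, a large transition matrix is a known function of a few unknown parameters. One can then estimate the parameters, rebuild the matrix, and plan in the resulting Markov decision process (MDP). The main theorem of Shen et al.\ \cite[Theorem~IV.6]{shen} asserts that the Q function $Q_k^*$ obtained from $k$ transitions satisfies
\begin{equation}
    \Pr\big( \| Q^* - Q_k^* \| \leq \epsilon_k \big) \geq 1 - \delta
    \label{eqn: claim}
\end{equation}
for every $\delta \in (0,1)$, where
\begin{multline}
    \epsilon_k
    = \frac{\gamma \beta^2 L \sigma_{\bmu}}{\sqrt{n_k}}
    + \bigg( \frac{4 \beta^3}{n_k} \log \frac{4N}{\delta} \bigg)^{\frac{1}{2}} \\
    + \bigg( \frac{ 5 (\gamma \beta^2)^{\frac{4}{3}} }{n_k} \log \frac{12 N}{\delta} \bigg)^{\frac{3}{4}}
    + \frac{3 \beta^3 }{n_k} \log \frac{24 N}{\delta}.
    \label{eqn: epsilon}
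\end{multline}
Here $\gamma$ is the discount factor, $\beta = 1/(1-\gamma)$, $N$ counts the state-action pairs, and $n_k$ is the smallest number of observations of any parameter. The constant $L$ is a relative Lipschitz constant of the model, and $\sigma_{\bmu}$ measures the observation noise.

Our aim is a simple proof of this theorem. \textit{It cannot be proved exactly as stated, because it is false} (Proposition~\ref{prop: false}). The proof of \cite[Lemma~IV.5]{shen} applies \cite[Lemma~6]{azar}, a result about empirical frequencies, to a matrix that need not be of that form. We prove the following instead.
\begin{itemize}
    \item Suppose that each estimated row is an empirical distribution of $n_k$ independent, identically distributed (i.i.d.) states, or a conditional expectation of one. Then \eqref{eqn: claim} holds for all $\delta$ and $n_k$, even with the last two terms of \eqref{eqn: epsilon} deleted and the first one reduced.
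    \item Under the hypotheses of \cite{shen} alone, the error is at most $\gamma L \sigma_{\bmu} \sqrt{2\beta^3/(n_k \delta)}$ with probability at least $1-\delta$. This is optimal up to an absolute constant for $\delta \leq 1/5$. A bound logarithmic in $1/\delta$ holds if the range of the observations is also used.
    \item Under those hypotheses, \eqref{eqn: claim} is always true for $\delta \geq \min\{1/4, 2/\beta\}$, and it can fail for every $\delta < 1/(900\beta)$.
\end{itemize}

\subsection*{Related Work}

The proof in \cite{shen} imports three lemmas from the analysis of entry-wise estimation by Azar, Munos and Kappen \cite{azar}. That analysis expresses the error through the resolvents of two optimal policies, one of them random, and applies Bernstein's inequality. It uses a preliminary, cruder error bound to pass from true to empirical variances. It then sums those variances using Sobel's Bellman equation for the variance of the return \cite{sobel}.

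Later analyses of entry-wise estimation \cite{agarwal, li, zurek} cover smaller sample sizes. The most recent, by Zurek and Chen \cite{zurek}, simplifies the algebra and bounds the error by $37 \sqrt{\beta^3 \log(16N/\delta)/n}$ for any number $n$ of samples per pair. It works from two Bernstein-type inequalities. One of them concerns the data-dependent optimal value function and is obtained by a leave-one-out argument. These papers also bound the loss of the learned policy, which neither \cite{shen} nor we consider. Our proof is simpler in two respects.

(1) It uses the Bellman optimality equation one step at a time. No policies, resolvents, return variances, empirical variances or preliminary error bounds appear.

(2) It needs concentration only for two nonrandom functions of the state, so nothing has to be decoupled. In particular, the estimated rows may depend on one another, as they do when they share parameters.

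Several ingredients are known. Comparison with sub- and supersolutions is standard in dynamic programming \cite{puterman}, and \cite{sidford} combines monotonicity with variance-dependent shifts. Gaining a factor $\sqrt{\beta}$ from the variance is the idea of \cite{azar}, and our inequality \eqref{eqn: concavity} is a one-step form of it. A related computation with the squared value function appears in \cite{li}. Lemma~\ref{lem: relative} is a variant of the simulation lemma \cite{kearns}; bounds of its order can also be obtained by comparing trajectory distributions (cf.\ \cite{foster}). The random selection in Section~\ref{sec: examples} is Hoeffding's device for U-statistics \cite[Section~5]{hoeffding}. The step we have not seen elsewhere is to put the variance correction inside a \textit{monotone} function of $Q^*$, so that it commutes with the maximum over actions.

\section{Preliminaries}

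\textbf{Notations:} We write $\|\cdot\|$ for the maximum norm. Inequalities and scalar functions act on vectors entry by entry, and scalars are identified with constant vectors. The point of $[0,1]$ nearest to $x$ is denoted by $[x]_0^1$.

Fix finite state and action sets $\mathcal{S}$ and $\mathcal{A}$, and put $\mathcal{Z} = \mathcal{S} \times \mathcal{A}$ and $N = |\mathcal{Z}|$. Fix also a reward $R: \mathcal{Z} \to [0,1]$ and a discount factor $\gamma \in (0,1)$. For a transition kernel $K$ and $W: \mathcal{S} \to \mathbb{R}$, let
\begin{align*}
    (KW)(z) &:= \sum_{s' \in \mathcal{S}} K(s'|z) W(s'), \\
    \Var_K(W) &:= K(W^2) - (KW)^2 .
\end{align*}
The Bellman operator $T_K Q := R + \gamma K \max_a Q(\cdot, a)$ is monotone and satisfies $T_K(Q + r) = T_K Q + \gamma r$ for constants $r$. It is therefore a contraction. Its fixed point is the optimal action-value function $Q^*_K$, which takes values in $[0, \beta]$. For either choice of sign and any constant $r$,
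\begin{equation}
    \pm (T_K Q - Q) \leq r
    \;\; \Longrightarrow \;\;
    \pm (Q_K^* - Q) \leq \beta r .
    \label{eqn: comparison}
\end{equation}
Indeed, induction gives $\pm(T_K^{j+1} Q - T_K^j Q) \leq \gamma^j r$, and we sum over $j \geq 0$.

We use Bernstein's inequality in the following form \cite[Sections~2.4 and~2.8]{blm}. Let $\Delta$ be the average of $n$ independent centered random variables, each with absolute value at most $B$ and variance at most $v$. Then
\begin{equation*}
    \log \E\, e^{\theta n \Delta} \leq \frac{n v \theta^2}{2(1 - B|\theta|/3)}
    \quad \text{for } B|\theta| < 3 ,
\end{equation*}
and this estimate alone implies that, for all $\ell > 0$,
\begin{equation}
    \Pr \bigg( |\Delta| > \sqrt{\frac{2 v \ell}{n}} + \frac{B \ell}{3n} \bigg) \leq 2 e^{-\ell}.
    \label{eqn: Bernstein}
\end{equation}
By Jensen's inequality, the first estimate also holds for any conditional expectation of $\Delta$. Hence so does \eqref{eqn: Bernstein}.

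\section{Problem Formulation}

The true kernel $P$ is unknown, and $Q^* := Q^*_P$. From the data $\mathcal{D}_k = (z_t, s'_t)_{t=1}^k$ we build a kernel $P_k$ and set $Q_k^* := Q^*_{P_k}$. The quantity to be bounded is $\|Q^* - Q_k^*\|$.

The analysis in \cite{shen} treats sample counts as constants and samples as independent (see the proof of Lemma~IV.4 there). Accordingly, we take the pairs $z_t$ to be nonrandom and the states $s'_t \sim P(\cdot|z_t)$ to be independent. Adaptive exploration is treated in Remark~\ref{rem: adaptive}.

\section{Comparison via Quadratic Functions and Evaluation Error Analysis}

We first restate the three assumptions of \cite{shen}.

\begin{assumption} \label{as: structure}
There are known functions $f_z^{s'}$ on a compact set $\Theta \subset \mathbb{R}^m$, and an unknown $\bmu^* \in \Theta$, such that $P(s'|z) = f_z^{s'}(\bmu^*)$ for all $z$ and $s'$.
\end{assumption}

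\begin{assumption} \label{as: observations}
For each $i \leq m$ there are a nonempty set $\mathcal{U}_i \subseteq \mathcal{Z}$ and a function $X_i: \mathcal{U}_i \times \mathcal{S} \to \mathbb{R}$ such that $X_i(z, s')$ has mean $\mu_i^*$ and variance $\sigma_{\mu_i}^2$ whenever $z \in \mathcal{U}_i$ and $s' \sim P(\cdot|z)$.
\end{assumption}

\begin{assumption} \label{as: Lipschitz}
For all $z$, $s'$ and $\bmu_1, \bmu_2 \in \Theta$,
\begin{equation*}
    | f_z^{s'}(\bmu_1) - f_z^{s'}(\bmu_2) | \leq L P(s'|z) \| \bmu_1 - \bmu_2 \|_2 .
\end{equation*}
\end{assumption}

Let $n_{k,i}$ be the number of times $t \leq k$ with $z_t \in \mathcal{U}_i$, and let $\hat{\mu}_{k,i}$ be the average of the corresponding observations $X_i(z_t, s'_t)$. The estimated model is $P_k(s'|z) := f_z^{s'}(\hat{\bmu}_k)$. As in \cite{shen}, it is understood that $\hat{\bmu}_k \in \Theta$ and that $P_k$ is a transition kernel. Put $n_k := \min_i n_{k,i}$ and
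\begin{equation*}
    \sigma_{\bmu} := \sum_{i=1}^m \sigma_{\mu_i}, \qquad
    B_{\bmu} := \sum_{i=1}^m \| X_i - \mu_i^* \| .
\end{equation*}
Both are finite, since $\mathcal{Z}$ is finite. We assume $n_k > 0$ throughout. Adding variances gives
\begin{equation}
    \E \| \hat{\bmu}_k - \bmu^* \|_2^2
    = \sum_{i=1}^m \frac{\sigma_{\mu_i}^2}{n_{k,i}}
    \leq \frac{\sigma_{\bmu}^2}{n_k}.
    \label{eqn: second moment}
\end{equation}

The lemma that \cite{shen} quotes from \cite{azar} requires each row of $P_k$ to be the empirical distribution of $n_k$ i.i.d.\ states. The next assumption, which is not stated in \cite{shen}, is a weaker form of that requirement. Only the first part of our theorem uses it, and Section~\ref{sec: examples} verifies it for two classes of models.

\begin{assumption} \label{as: empirical}
For each $z$ there are i.i.d.\ random states $Y_1, \ldots, Y_{n_k}$, possibly defined using extra randomness, such that for all $s'$,
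\begin{equation*}
    P_k(s'|z) = \frac{1}{n_k} \sum_{j=1}^{n_k} \Pr( Y_j = s' \mid \mathcal{D}_k ).
\end{equation*}
Their common law need not be $P(\cdot|z)$.
\end{assumption}

All of our upper bounds come from one deterministic lemma.

\begin{lemma} \label{lem: main}
For every kernel $K$ and every $c \geq 0$, there are two functions $W_+, W_-: \mathcal{S} \to [0, \beta]$ with the following property. If a kernel $K'$ and a number $b \geq 0$ satisfy
\begin{equation}
    | (K' - K) W_\pm | \leq c \sqrt{\Var_K(W_\pm)} + b
    \label{eqn: two tests}
\end{equation}
for both signs, then
\begin{equation*}
    \| Q^*_{K'} - Q^*_K \| \leq \tfrac{5}{4}\, c \sqrt{\gamma \beta^3} + \gamma \beta b .
\end{equation*}
\end{lemma}

\begin{proof}
Let $Q = Q_K^*$, $V = \max_a Q(\cdot, a)$ and $\lambda = c \sqrt{\gamma \beta}$. The asserted bound equals $\frac{5}{4} \lambda \beta + \gamma \beta b$. It is trivial if $\lambda > 1$, so assume $\lambda \leq 1$. On $[0,\beta]$, the function $h(x) = x(1 - x/\beta)$ is concave and $1$-Lipschitz, with values in $[0, \beta/4]$. Define
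\begin{equation*}
    Q_\pm := Q \pm \lambda h(Q), \qquad W_\pm := V \pm \lambda h(V).
\end{equation*}
The maps $x \mapsto x \pm \lambda h(x)$ are nondecreasing and fix $0$ and $\beta$. Thus $W_\pm = \max_a Q_\pm(\cdot, a)$ and $0 \leq W_\pm \leq \beta$. These maps are also $2$-Lipschitz, so $\Var_K(W_\pm) \leq 4 \Var_K(V)$, a variance being half the mean squared difference of two independent copies. With $u := \sqrt{\gamma \Var_K(V) / \beta}$, hypothesis \eqref{eqn: two tests} therefore gives
\begin{equation}
    \gamma | (K' - K) W_\pm | \leq 2 \lambda u + \gamma b .
    \label{eqn: noise}
\end{equation}
Next, $Q = (1 - \gamma)(\beta R) + \gamma KV$ is a convex combination of points of $[0, \beta]$. Since $h$ is concave and nonnegative,
\begin{equation}
    h(Q) \geq \gamma h(KV) = \gamma K h(V) + u^2 .
    \label{eqn: concavity}
\end{equation}
Using $T_{K'} Q_\pm = R + \gamma K' W_\pm$ together with \eqref{eqn: noise} and \eqref{eqn: concavity}, we get
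\begin{align*}
    &\pm ( T_{K'} Q_\pm - Q_\pm ) \\
    &\quad = \pm \gamma (K' - K) W_\pm + \lambda \big( \gamma K h(V) - h(Q) \big) \\
    &\quad \leq \lambda (2u - u^2) + \gamma b
    \;\leq\; \lambda + \gamma b .
\end{align*}
By \eqref{eqn: comparison}, $\pm (Q^*_{K'} - Q_\pm) \leq \beta (\lambda + \gamma b)$. Adding the inequality $\pm (Q_\pm - Q) = \lambda h(Q) \leq \lambda \beta / 4$ completes the proof.
\end{proof}

The second lemma specializes the first to relative perturbations. Let
\begin{equation*}
    \kappa := \gamma \min \big\{ \beta^2 / 2, \; \sqrt{2 \beta^3} \big\}.
\end{equation*}

\begin{lemma} \label{lem: relative}
If a kernel $K'$ satisfies $|K' - P| \leq \eta P$ entry by entry, then $\| Q^*_{K'} - Q^* \| \leq \kappa \eta$.
\end{lemma}

\begin{proof}
The rows of $K' - P$ sum to zero. Hence, for every $W: \mathcal{S} \to [0, \beta]$ and every $z$,
\begin{align*}
    |(K' - P) W|(z)
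    &\leq \eta \sum_{s'} P(s'|z) \, | W(s') - (PW)(z) | \\
    &\leq \eta \sqrt{\Var_P(W)(z)} \;\leq\; \eta \beta / 2 .
\end{align*}
Apply Lemma~\ref{lem: main} with $K = P$. If $\beta \leq 8$, take $(c, b) = (0, \eta \beta / 2)$. If $\beta > 8$, take $(c, b) = (\eta, 0)$ and note that $25/16 < 2 \gamma$.
\end{proof}

We can now prove the corrected theorem.

\begin{theorem} \label{thm: main}
Let Assumptions~\ref{as: structure}--\ref{as: Lipschitz} hold, and let $\delta \in (0,1)$.
\begin{enumerate}
    \item If Assumption~\ref{as: empirical} also holds, then with probability at least $1 - \delta$,
    \begin{equation}
        \| Q^* - Q_k^* \|
        \leq \frac{\kappa L \sigma_{\bmu}}{\sqrt{n_k}}
        + \sqrt{ \frac{4 \gamma \beta^3}{n_k} \log \frac{4N}{\delta} } .
        \label{eqn: part one}
    \end{equation}
    In particular, \eqref{eqn: claim} holds.

    \item With no further assumption, with probability at least $1 - \delta$,
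    \begin{equation}
        \| Q^* - Q_k^* \| \leq \frac{\kappa L \sigma_{\bmu}}{\sqrt{n_k \delta}} .
        \label{eqn: part two}
    \end{equation}
    In particular, \eqref{eqn: claim} holds if $\delta \geq \min\{1/4, 2/\beta\}$.

    \item With no further assumption, and with $\ell_m := \log (2m/\delta)$, with probability at least $1 - \delta$,
    \begin{equation*}
        \| Q^* - Q_k^* \|
        \leq \kappa L \bigg( \sigma_{\bmu} \sqrt{\frac{2 \ell_m}{n_k}} + \frac{B_{\bmu} \ell_m}{3 n_k} \bigg).
    \end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, consider the nonrandom kernel $K := \E P_k$. Assumption~\ref{as: Lipschitz}, Jensen's inequality and \eqref{eqn: second moment} give $|K - P| \leq (L \sigma_{\bmu} / \sqrt{n_k}) P$. By Lemma~\ref{lem: relative}, $\|Q_K^* - Q^*\|$ is at most the first term of \eqref{eqn: part one}.

Put $\ell = \log(4N/\delta)$ and $x = \sqrt{\gamma \beta \ell / n_k}$. It remains to show that $\| Q_k^* - Q_K^* \| \leq 2 \beta x$ with probability at least $1-\delta$. This is trivial if $x > 1/2$, so let $x \leq 1/2$. Set
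\begin{equation*}
    c = \sqrt{2 \ell / n_k}, \qquad b = \beta \ell / (3 n_k),
\end{equation*}
and let $W_\pm$ be the nonrandom functions that Lemma~\ref{lem: main} assigns to $K$ and $c$. Fix $z$. Taking expectations in Assumption~\ref{as: empirical} shows that the $Y_j$ have law $K(\cdot|z)$. Thus $(P_k - K) W_\pm (z)$ is the conditional expectation, given $\mathcal{D}_k$, of the average of the i.i.d.\ centered variables $W_\pm(Y_j) - (K W_\pm)(z)$. These are bounded by $\beta$ and have variance $\Var_K(W_\pm)(z)$. By \eqref{eqn: Bernstein} and a union bound over $z$ and the two signs, \eqref{eqn: two tests} holds for $K' = P_k$ except with probability at most $4N e^{-\ell} = \delta$. When it holds, Lemma~\ref{lem: main} gives
\begin{equation*}
    \| Q_k^* - Q_K^* \|
    \leq \beta x \bigg( \frac{5 \sqrt{2}}{4} + \frac{x}{3} \bigg)
    \leq 2 \beta x .
\end{equation*}
This proves \eqref{eqn: part one}, whose two terms are at most the first two terms of \eqref{eqn: epsilon}.

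For the other parts, Assumption~\ref{as: Lipschitz} and Lemma~\ref{lem: relative} give, for every realization of the data,
\begin{equation}
    \| Q^* - Q_k^* \| \leq \kappa L \| \hat{\bmu}_k - \bmu^* \|_2 .
    \label{eqn: pathwise}
\end{equation}
Markov's inequality and \eqref{eqn: second moment} now yield \eqref{eqn: part two}. Its right side is at most the first term of \eqref{eqn: epsilon} when $\delta \geq \kappa^2 / (\gamma \beta^2)^2 = \min\{1/4, 2/\beta\}$. For the third part, apply \eqref{eqn: Bernstein} with $\ell = \ell_m$ to each of the $m$ coordinates of $\hat{\bmu}_k - \bmu^*$, and use $\|\cdot\|_2 \leq \|\cdot\|_1$ in \eqref{eqn: pathwise}.
\end{proof}

\begin{remark} \label{rem: unbiased}
If $\E P_k = P$, then $K = P$ in the proof and the first term of \eqref{eqn: part one} is absent. Assumptions~\ref{as: structure}--\ref{as: Lipschitz} are then not used. For entry-wise estimation from $n$ samples per pair, the error is thus at most $2 \sqrt{\gamma \beta^3 \log(4N/\delta)/n}$ with probability at least $1-\delta$, for every $n \geq 1$. This recovers the bounds on the optimal Q function in \cite{azar, zurek} with a smaller constant.
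\end{remark}

\begin{remark} \label{rem: adaptive}
The second part extends to any exploration policy, for which $n_k$ may be random. For each fixed $n \geq 1$, with probability at least $1 - \delta$,
\begin{equation*}
    \| Q^* - Q_k^* \| \leq \kappa L \sigma_{\bmu} \sqrt{2 / (n \delta)}
    \quad \text{for all $k$ with $n_k \geq n$.}
\end{equation*}
To see this, fix $i$ with $\sigma_{\mu_i} > 0$; the other coordinates are estimated exactly. Let $d_j$ be the $j$-th observation of $X_i$ minus $\mu_i^*$, or $0$ if there is no such observation. Then $S_j = d_1 + \cdots + d_j$ is a martingale with $\E d_j^2 \leq \sigma_{\mu_i}^2$. The H\'ajek--R\'enyi--Chow inequality \cite{chow} states that, for $y>0$,
\begin{equation*}
    y^2 \Pr \Big( \sup_{j \geq n} \frac{|S_j|}{j} > y \Big)
    \leq \frac{\E S_n^2}{n^2} + \sum_{j > n} \frac{\E d_j^2}{j^2} ,
\end{equation*}
and the right side is at most $2 \sigma_{\mu_i}^2 / n$. Take $y^2 = 2 \sigma_{\mu_i} \sigma_{\bmu} / (n \delta)$. Summed over $i$, the failure probabilities total at most $\delta$ and the values $y^2$ total $2\sigma_{\bmu}^2/(n\delta)$. Now apply \eqref{eqn: pathwise}.
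\end{remark}

For bounded observations, we also obtain a sample complexity bound in which $N$ does not appear.

\begin{corollary} \label{cor: samples}
Let Assumptions~\ref{as: structure}--\ref{as: Lipschitz} hold, with every $X_i$ taking values in $[0,1]$. For $\epsilon > 0$ and $\delta \in (0,1)$, if
\begin{equation*}
    n_k \geq \frac{\beta^3 L^2 m}{\epsilon^2} \log \frac{2m}{\delta},
\end{equation*}
then $\| Q^* - Q_k^* \| \leq \epsilon$ with probability at least $1 - \delta$.
\end{corollary}

\begin{proof}
Hoeffding's inequality \cite{hoeffding} gives $\Pr( |\hat{\mu}_{k,i} - \mu_i^*| > y ) \leq 2 e^{-2 n_k y^2}$. Hence $\| \hat{\bmu}_k - \bmu^* \|_2^2 \leq m \ell_m / (2 n_k)$ with probability at least $1 - \delta$. Use \eqref{eqn: pathwise} and $\kappa^2 \leq 2 \beta^3$.
\end{proof}

The applications in \cite{shen} have $m = \mathcal{O}(1)$ or $m = \mathcal{O}(\log N)$. In these regimes, Corollary~\ref{cor: samples} gives the sample sizes asserted in \cite[Corollary~IV.9]{shen}, with $\beta^3$ in place of $\beta^4$.

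\section{Illustrative Examples of the Additional Assumption}
\label{sec: examples}

In both examples below, Assumption~\ref{as: empirical} holds with $\E P_k = P$. By Remark~\ref{rem: unbiased}, the second term of \eqref{eqn: epsilon} alone then bounds the error with probability at least $1-\delta$.

\begin{example}
Suppose $P_k(\cdot|z)$ is the empirical distribution of the successors observed at $z$, and that there are at least $n_k$ of them. Select $n_k$ of these observations uniformly at random without replacement, and call them $Y_1, \ldots, Y_{n_k}$. Given the selected indices, they are i.i.d.\ with law $P(\cdot|z)$, so the same is true unconditionally. Given the data, each has law $P_k(\cdot|z)$. $\square$
\end{example}

\begin{example}
Suppose each $f_z^{s'}$ is a polynomial of degree at most one in each coordinate, and $\Theta$ is a product of intervals, the $i$-th of which contains the values of $X_i$. Suppose also that the observations $X_i(z_t, s'_t)$ are independent across both $i$ and $t$. The queuing model of \cite[Section~V]{shen}, with rewards rescaled to $[0,1]$, has this form. Its observations are independent arrival and completion indicators, and its transition probabilities are sums of products with at most one factor $\mu_i$ or $1 - \mu_i$ for each $i$.

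Independently for each $i$, select $n_k$ observations $\xi_{1,i}, \ldots, \xi_{n_k,i}$ of $X_i$ uniformly at random without replacement. Then draw the $Y_j$ independently, with probabilities $f_z^{s'}(\xi_{j,1}, \ldots, \xi_{j,m})$. Note that $\E f_z^{s'}(\boldsymbol{\xi}) = f_z^{s'}(\E \boldsymbol{\xi})$ whenever $\boldsymbol{\xi}$ has independent coordinates.

Given the selected indices, all the $\xi_{j,i}$ are independent with means $\mu_i^*$. Hence the $Y_j$ are i.i.d.\ with law $P(\cdot|z)$. Given the data instead, $\xi_{j,1}, \ldots, \xi_{j,m}$ are independent with means $\hat{\mu}_{k,1}, \ldots, \hat{\mu}_{k,m}$. Hence $\Pr(Y_j = s' \mid \mathcal{D}_k) = P_k(s'|z)$. $\square$
\end{example}

\section{Counterexamples}

Both constructions have a single action, so we identify $\mathcal{Z}$ with $\mathcal{S}$. Every state is sampled $n$ times from a generative model, so that $n_k = n$. The first construction uses one Bernoulli observation, which is unbiased at every parameter value.

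\begin{proposition} \label{prop: false}
Let $\gamma \in (0,1)$ and $0 < \delta < 1 - \Phi(3 \beta)$, where $\Phi$ is the standard normal distribution function. For all large $n$, there is a two-state model that satisfies Assumptions~\ref{as: structure}--\ref{as: Lipschitz} and violates \eqref{eqn: claim}.
\end{proposition}

\begin{proof}
Take $\mathcal{S} = \{0, 1\}$, $R(s) = s$, $\Theta = [0,1]$ and $\mu^* = 1/2$. Let $n \geq 9\beta^2$ and $A = \sqrt{n} / (3 \beta) \geq 1$, and define
\begin{equation*}
    f_0^1(\mu) = \mu, \qquad
    f_1^1(\mu) = \big[ \tfrac{1}{2} + A (\mu - \tfrac{1}{2}) \big]_0^1 ,
\end{equation*}
with $f_s^0 = 1 - f_s^1$. Let $\mathcal{U}_1 = \{0\}$ and $X_1(0, s') = s'$. All entries of $P$ equal $1/2$, so the assumptions hold with $L = 2A$ and $\sigma_{\bmu} = 1/2$. The first term of \eqref{eqn: epsilon} equals $\gamma \beta / 3$, and the other three tend to $0$ as $n \to \infty$.

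In the true model, $Q^*(1) = 1 + \gamma \beta / 2$. If $\hat{\mu}_{k,1} \geq 1/2 + 3 \beta / (2 \sqrt{n})$, then state $1$ is absorbing under $P_k$, and $Q_k^*(1) = 1 + \gamma \beta$. On this event the error is at least $\gamma \beta / 2$, which exceeds $\epsilon_k$ for large $n$. By the central limit theorem, the probability of the event tends to $1 - \Phi(3 \beta) > \delta$.
\end{proof}

Multiplying $\epsilon_k$ by a constant $C$ does not repair the claim: replace $3 \beta$ by $3 C \beta$ in the construction. The next result shows that \eqref{eqn: part two} is optimal up to a factor $30 \sqrt{2}$, and that the threshold on $\delta$ in Theorem~\ref{thm: main} has the right order.

\begin{proposition} \label{prop: sharp}
Let $\gamma \in (0,1)$ and $0 < \delta \leq 1/5$. For all large $n$, there is a model that satisfies Assumptions~\ref{as: structure}--\ref{as: Lipschitz} and
\begin{equation}
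    \Pr \bigg( \| Q^* - Q_k^* \| > \frac{\gamma \beta^{3/2} L \sigma_{\bmu}}{30 \sqrt{n \delta}} \bigg) > \delta .
    \label{eqn: lower}
\end{equation}
If $\delta < 1/(900 \beta)$, these models violate \eqref{eqn: claim} for all large $n$.
\end{proposition}

\begin{proof}
Take $m = 1$ and $\mu^* = 0$. Call $\xi$ a $\mu$-sign if it equals $1$ with probability $[(1 + \mu)/2]_0^1$ and $-1$ otherwise. The model has two components: one makes the value sensitive to $\mu$, and the other supplies the observations.

Let $H = \lceil \beta / 2 \rceil$. The states of the first component are the integer pairs $(j, y)$ with $|y| \leq j \leq H$. For $j < H$, the state $(j, y)$ moves to $(j + 1, y + \xi)$, where $\xi$ is a $\mu$-sign. The states $(H, y)$ are absorbing. The reward is $1$ at the states $(H, y)$ with $y > 0$, and $0$ everywhere else. If $G$ is a sum of $H$ independent $\mu$-signs, the value of $(0,0)$ is
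\begin{equation*}
    F(\mu) = \gamma^H \beta \Pr\nolimits_\mu (G > 0),
\end{equation*}
which is nondecreasing in $\mu$. Differentiating the path probabilities $2^{-H} \prod_j (1 + \mu \xi_j)$ and using symmetry gives $F'(0) = \gamma^H \beta \, \E_0 |G| / 2$. Since $\E_0 G^2 = H$ and $\E_0 G^4 \leq 3 H^2$, H\"older's inequality gives $\E_0 |G| \geq \sqrt{H/3}$. Also, $\gamma^{H-1} \geq 1 - (H-1)/\beta \geq 1/2$. Thus $F'(0) \geq \gamma \beta^{3/2} / (4 \sqrt{6})$. As $4 \sqrt{6} < 10$, we can fix $\eta > 0$, depending only on $\gamma$, such that
\begin{equation}
    F(\eta) - F(0) \geq \gamma \beta^{3/2} \eta / 10 .
    \label{eqn: sensitivity}
\end{equation}

The second component has a state $o$ that moves to one of four new absorbing states, labeled by the values of $\xi$ and $\zeta$. Here $\xi$ is a $\mu$-sign and $\zeta$ is an independent Bernoulli variable with mean $q = 2 \delta / n$. Let $\mathcal{U}_1 = \{o\}$ and
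\begin{equation*}
    X_1 = \xi + 2 \eta n (\zeta - q),
\end{equation*}
and let $\Theta$ be the smallest interval containing the four values of $X_1$. The assumptions hold with $L = 1$ and $\sigma_{\bmu}^2 = 1 + 4 \eta^2 n^2 q (1 - q)$. As $n \to \infty$,
\begin{equation}
    \sigma_{\bmu} / \sqrt{n \delta} \to \sqrt{8}\, \eta < 3 \eta .
    \label{eqn: limit}
\end{equation}

With probability at least $1 - e^{-2 \delta} > \delta$, one of the $n$ observations has $\zeta = 1$. In that case
\begin{equation*}
    \hat{\mu}_{k,1} \geq \bar{\xi} + 2 \eta (1 - 2 \delta) \geq \bar{\xi} + 6 \eta / 5 ,
\end{equation*}
where the average $\bar{\xi}$ of the observed signs tends to $0$ in probability. So $\Pr(\hat{\mu}_{k,1} \geq \eta) > \delta$ for large $n$. Together with \eqref{eqn: sensitivity}, \eqref{eqn: limit} and the monotonicity of $F$, this proves \eqref{eqn: lower}.

Finally, $N$ does not depend on $n$, so the last three terms of \eqref{eqn: epsilon} tend to $0$. The first term has a positive limit by \eqref{eqn: limit}. The threshold in \eqref{eqn: lower} is that term multiplied by $1/(30 \sqrt{\beta \delta})$, a factor greater than $1$ when $\delta < 1/(900 \beta)$.
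\end{proof}

\section{Conclusion}

We bounded the error of planning over a learned model by testing its Bellman operator on two quadratic functions of a nonrandom optimal Q function. This proves a strengthening of the bound of \cite{shen} under a weak form of the hypothesis that its proof uses implicitly. Without that hypothesis the bound is false. For that case we gave a replacement of optimal order, and determined up to an absolute constant the range of $\delta$ in which the original bound is always valid.

Our results concern the optimal Q function only. They do not give the sharp bounds on the loss of the learned policy that \cite{agarwal, li, zurek} obtain for entry-wise estimation.

\end{document}
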